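# The Projection Complexity of Oracle-Based Robust Optimization with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-based methods for robust convex optimization keep one noise vector for each of $m$ constraints and repeatedly project these vectors onto a common uncertainty set $\mathcal U$. Lim, Doriguello and Rebentrost give the bound $O(\min\{G_1G_\infty,mG_2^2\}D^2/\epsilon^2)$ on the number of projections. Here $G_1,G_2,G_\infty$ bound norms of subgradients, $D$ bounds the diameter of $\mathcal U$, and $\epsilon$ is the accuracy. We show that in their model the optimal number is $\Theta(\min\{G_1G_2,mG_2^2\}D^2/\epsilon^2)$, even if every oracle can be queried in superposition. We then allow the nominal solver to be called outside $\mathcal U$. A feasibility solver gives no saving for dense subgradients, provided that solver and projection calls are classical and $m$ is at least a constant times the logarithm of the number of solver calls. A solver that minimizes a weighted sum of the constraints gives a quadratic saving in $1/\epsilon$. If constraint values are $O(G_2D)$ on a ball around $\mathcal U$, then $O(m\log(2m)\,G_2D/\epsilon)$ projections suffice, and no quantum algorithm improves on this by more than the logarithm. All lower bounds require a dimension polynomial in $m$, $G_2D/\epsilon$ and the logarithm of the number of solver calls.

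## 1 Introduction

### 1.1 Robust optimization and projections

A robust feasibility problem asks for a point that satisfies its constraints under every admissible perturbation:

$$\exists?\ x\in\mathcal D:\qquad f_i(x,u_i)\le 0\quad\text{for all } u_i\in\mathcal U,\ i\in[m]. \tag{1}$$

The sets $\mathcal D\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^d$ are convex, and each $f_i$ is convex in $x$ and concave in $u_i$. Ben-Tal et al. (2015) reduce (1) to a sequence of nominal problems, in which the noise is fixed. Lim et al. (2023) give a hybrid quantum-classical version of this reduction. They count solver calls, subgradient queries and projections onto $\mathcal U$ separately.

This paper is about the third count. A projection onto a polytope is a quadratic program, and a projection onto a nuclear-norm ball is usually computed by a singular value decomposition. Projections can therefore dominate the cost of the reduction.

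### 1.2 Problem setting

Put $\kappa=G_2D/\epsilon$. The method of Ben-Tal et al. runs for $O(\kappa^2)$ rounds and makes $m$ projections per round. Lim et al. sample entries of the subgradients and project only the noise vectors that were touched. This gives $O(\min\{m,G_1G_\infty/G_2^2\})$ projections per round.

There are three reasons to hope for fewer. All noise vectors lie in the same set, so one projection might serve many constraints. The projection oracle could be queried in superposition. Finally, the nominal problem often makes sense for noise outside $\mathcal U$, so most projections might be skipped. We determine how much each of these ideas can give.

### 1.3 Our results

We consider two kinds of solver. A *feasibility solver* is the oracle of the two papers above. A *Lagrangian solver* approximately minimizes a given weighted sum of the constraints. A solver is *valid on* a set if its guarantee holds whenever all noise vectors lie in that set. Table 1 summarizes the results.

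| Source | Solver | Valid on | Projections | Lower bound holds for |
|---|---|---|---|---|
| Ben-Tal et al. | feasibility | $\mathcal U$ | $O(m\kappa^2)$ | |
| Lim et al. | feasibility | $\mathcal U$ | $O(\min\{m,G_1G_\infty/G_2^2\}\kappa^2)$ | |
| Theorems 1, 4(a) | feasibility | $\mathcal U$ | $\Theta(\min\{m,G_1/G_2\}\kappa^2)$ | quantum algorithms |
| Theorems 1, 4(b) | both | $\mathcal U$ | $\Theta(m\kappa^2)$ | quantum algorithms |
| Theorems 1, 6 | feasibility | $\mathbb R^d$ | $\Theta(m\kappa^2)$ | hybrid algorithms, $m\ge C\log 2Q$ |
| Theorems 5, 7 | Lagrangian | a ball around $\mathcal U$ | $\Omega(m\kappa)$, $O(m\kappa\log 2m)$ | quantum algorithms |

*Table 1. The lower bounds allow $Q$ solver calls and unlimited subgradient queries, and need $d\ge\operatorname{poly}(m,\kappa,\log Q)$. The new upper bounds are deterministic and use $O(\kappa^2\log 2m)$ solver calls. The last three rows place no bound on $G_1$, and the last row assumes constraint values $O(G_2D)$. A hybrid algorithm calls the solver and the projection oracle classically.*

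Thus the bound of Lim et al. can be improved by replacing $G_\infty$ with $G_2$, and no further. It is already optimal when $G_\infty=O(G_2)$ or $G_1=\Omega(mG_2)$. To pass from $\kappa^2$ to $\kappa$, we change both the kind of solver and the set on which it is valid. Under the conditions of the table, neither change is enough alone.

There are three main ingredients.

- We pack one hidden chain per constraint into a single convex set, and show that a quantum projection query advances the chains by $O(1)$ steps in total.
- We give an ellipsoidal example in which a solver that is correct everywhere can reject almost every query with many noise vectors outside the span of $\mathcal U$. This example relies on having many constraints.
- We accelerate the method for the worst of $m$ constraints at a cost of only $\log 2m$ in the number of rounds.

### 1.4 Related work

Thekumparampil et al. (2020) minimize a single Lipschitz convex function with $O(1/\epsilon)$ projections and $O(1/\epsilon^2)$ subgradients, by querying outside the feasible set. This is the closest precedent for Theorem 7. Their analysis is Euclidean, whereas the worst of $m$ constraints calls for an $\ell_\infty$ geometry across the constraints.

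Besançon and Kurtz (2024) use $O(1/\epsilon^2)$ projections for one uncertain linear objective. Ho-Nguyen and Kılınç-Karzan (2016, 2017) replace the solver by first-order steps in $x$, with faster rates under additional structure. Postek and Shtern (2021) use a Lagrangian reformulation and obtain an $O(1/\epsilon)$ rate for bi-affine problems under a Slater condition. Theorem 7 needs no smoothness, Slater point or projection onto $\mathcal D$.

Lower bounds from hidden chains go back to Nemirovski and Yudin (1983). Woodworth and Srebro (2016) used chains with dead zones against proximal oracles, and Garg et al. (2021) used hidden chains against quantum first-order algorithms. Recent lower bounds for projections concern sparse projection oracles (Garber, 2026) and deterministic nonconvex optimization (arXiv:2612.32206). We know of no published lower bound that multiplies across constraints sharing one projection oracle.

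We also borrow the following techniques.

- Lemma 2 purifies the input, as in Ambainis (2002) and Zhandry (2019).
- Section 4 uses a cut in the spirit of the wall function of Bubeck et al. (2019). It also uses the rotation-invariance argument for matrix-vector queries (see Simchowitz et al., 2018).
- Section 5 combines the weighted quadratic regularizer of Sherman (2017), optimistic exponential weights (Rakhlin and Sridharan, 2013) and conditional gradient sliding (Lan and Zhou, 2016). Its solver is of the kind used by Plotkin et al. (1995).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, $\mathcal P_S$ for the projection onto $S$, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

### 2.1 The robust feasibility framework

The set $\mathcal U$ is closed, has diameter at most $D$, and contains a given point $u^0$. We write $\nabla_u f_i$ for a subgradient in the concave sense. As in Lim et al., for all $x\in\mathcal D$ and $u_1,\dots,u_m\in\mathcal U$,

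$$\|\nabla_uf_i(x,u_i)\|\le G_2,\qquad \|\nabla_uf_i(x,u_i)\|_1\le G_\infty,\qquad \sum_i\|\nabla_uf_i(x,u_i)\|_1\le G_1 .$$

We may assume $G_2\le G_\infty\le G_1$, and we take $\kappa\ge1$. A *$3\epsilon$-solution* is a point $x\in\mathcal D$ with $f_i(x,u)\le3\epsilon$ for all $i$ and all $u\in\mathcal U$. An algorithm must output such a point or correctly report that (1) is infeasible.

### 2.2 The computational model and oracles

The algorithm knows $u^0$ and the numerical parameters. It accesses the instance through an exact oracle for $\mathcal P_{\mathcal U}$, oracles for the values and subgradients of the $f_i$, and a solver.

**Definition 1 (Feasibility solver).** On input $(u_1,\dots,u_m)$, the solver returns either a point $x\in\mathcal D$ with all $f_i(x,u_i)\le\epsilon$, or INFEASIBLE. The second answer is permitted only if no $x\in\mathcal D$ has all $f_i(x,u_i)\le0$.

**Definition 2 (Lagrangian solver).** On input $(u_1,\dots,u_m)$ and a probability vector $p$, the solver returns a point of $\mathcal D$ that minimizes $\sum_ip_if_i(x,u_i)$ up to additive error $\epsilon$.

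A solver valid on $\mathcal W$ promises nothing for inputs outside $\mathcal W^m$. The model of Lim et al. has $\mathcal W=\mathcal U$. An algorithm must succeed with probability at least $2/3$ on every instance and with every valid solver. Calls are counted in the worst case.

A *quantum* algorithm may apply $|y,z\rangle\mapsto|y,z\oplus\text{answer}(y)\rangle$ for every oracle. Queries range over an arbitrary finite set, and answers use an arbitrary fixed binary encoding, so there is no bound on precision. A *hybrid* algorithm calls the solver and the projection oracle classically, in exact real arithmetic.

In all our lower bounds the $f_i$ are fixed, known bi-affine functions. Value and subgradient queries therefore reveal nothing, and we do not count them.

### 2.3 Buffered subgradient ascent

The upper bound in the original model is a small modification of online gradient ascent (Zinkevich, 2003).

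**Theorem 1.** *Given a feasibility solver valid on $\mathcal U$, a deterministic algorithm solves (1) with $O(\kappa^2)$ solver calls and $O(\min\{m,G_1/G_2\}\kappa^2)$ projections.*

*Proof.* Let $T=\lceil9\kappa^2/4\rceil$ and $\eta=D/(2G_2\sqrt T)$. Start with $u_i=u^0$ and buffers $h_i=0$.

In round $t$, call the solver at the current vectors $u_i^t$. If it answers INFEASIBLE, then (1) is infeasible. Otherwise it returns $x^t$, and we add $g_i^t=\nabla_uf_i(x^t,u_i^t)$ to $h_i$. Whenever $\|h_i\|\ge G_2$, we replace $u_i$ by $\mathcal P_{\mathcal U}(u_i+\eta h_i)$ and reset $h_i$ to zero.

There are at most $mT$ projections. There are also at most $\sum_{t,i}\|g_i^t\|/G_2\le TG_1/G_2$ of them.

The vector $u_i$ is constant between resets. Each emptied buffer has norm at most $2G_2$, and the remaining buffer has norm at most $G_2$. The usual telescoping of $\|u-u_i\|^2$ gives, for $u\in\mathcal U$,

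$$\sum_t\langle g_i^t,u-u_i^t\rangle\le\frac{D^2}{2\eta}+2\eta G_2^2T+G_2D\le3G_2D\sqrt T\le2\epsilon T.$$

By concavity in $u$ and convexity in $x$, the average of the $x^t$ is a $3\epsilon$-solution. ∎

## 3 Quantum lower bounds for a shared uncertainty set

### 3.1 A direct-sum lemma for chains

Let $\sigma_{i,k}$, for $i\in[r]$ and $k\in[K]$, be independent *secrets*, each uniform on a finite set. We call $\sigma_i=(\sigma_{i,1},\dots,\sigma_{i,K})$ a *chain*.

- An event about $\sigma_i$ is *$(j,\gamma)$-rare* if it has probability at most $\gamma$ conditional on every value of the first $j$ secrets of the chain.
- For $a\in\{0,1\}$, a function of $\sigma_i$ is *$(a,\gamma)$-local* if, for each $0\le j<K$, it agrees outside a $(j,\gamma)$-rare event with a function of the first $j+a$ secrets.
- An *$(a,\gamma)$-query* is a map $|y,z\rangle\mapsto|y,z\oplus h_y(\sigma_{i(y)})\rangle$, where $i(y)$ depends only on $y$ and each $h_y$ is $(a,\gamma)$-local.

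**Lemma 2.** *Let $k_0\in[K]$. For each possible output $x$ and each $i$, let $E_i(x)$ be a $(k_0-1,\frac1{16})$-rare event about $\sigma_i$. Suppose that a quantum algorithm makes at most $q$ queries of type $(1,\frac1{16K^2})$ and at most $q_0$ of type $(0,\gamma_0)$. If for every $i$ its output satisfies $E_i$ with probability at least $2/3$, then*

$$2q+4q_0K\sqrt{\gamma_0}\ \ge\ rk_0/4 .$$

*Proof.* Store each secret in its own register, initially in uniform superposition, and control the queries on these registers. Let $\Pi_{i,j}$ project the registers $\sigma_{i,j+1},\dots,\sigma_{i,K}$ onto their initial state. If $E$ is the projector onto a $(j,\gamma)$-rare event about $\sigma_i$, then

$$\|E\,\Pi_{i,j}\|\le\sqrt\gamma. \tag{2}$$

Define the total depth

$$\mathsf N=\sum_{i=1}^r\sum_{j=0}^{K-1}(I-\Pi_{i,j}).$$

Its expectation is initially zero. Operations and measurements on the algorithm's own registers leave this expectation unchanged.

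We claim that an $(a,\gamma)$-query $O$ raises the expectation by at most $a+4K\sqrt\gamma$, in any state. Both $O$ and $\mathsf N$ preserve $y$, so we may fix $y$ and a unit vector $\psi$. Only the terms with $i=i(y)$ can change, and we drop this index.

Let $O_j$ be the query in which $h_y$ is replaced by its approximation from the first $j+a$ secrets. It commutes with $\Pi_{j+a}$, and $\Pi_j\le\Pi_{j+a}$. Hence $(I-\Pi_{j+a})O_j\Pi_j=0$. By (2), $\|(O-O_j)\Pi_j\|\le2\sqrt\gamma$. It follows that

$$\|(I-\Pi_{j+a})O\psi\|\le\|(I-\Pi_j)\psi\|+2\sqrt\gamma .$$

Both norms are at most one, so the square of the first exceeds the square of the second by at most $4\sqrt\gamma$. Sum over $0\le j<K-a$, and bound the $a$ remaining terms by one. This proves the claim. The final expectation is therefore at most $2q+4q_0K\sqrt{\gamma_0}$.

Let $\psi$ now be a purification of the final state. Applying (2) for each value of the output gives

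$$\sqrt{2/3}\le\|E_i\psi\|\le\|(I-\Pi_{i,k_0-1})\psi\|+1/4 .$$

Thus $\|(I-\Pi_{i,j})\psi\|^2\ge1/4$ for all $i$ and all $j<k_0$. The final expectation is at least $rk_0/4$. ∎

### 3.2 The uncertainty set

Fix positive integers $r,k_0,Q$, and put

$$K=200k_0,\qquad\delta=K^{-3/2},\qquad N=\lceil CK^6\log 2Q\rceil .$$

Assume $d\ge r+1+2KN$. Choose distinct standard basis vectors $c_1,\dots,c_r,w_0$. From the other coordinates choose disjoint blocks $L_1,L_1',\dots,L_K,L_K'$, each identified with $\mathbb R^N$.

The secret $\sigma_{i,k}$ is a pair of unit vectors $s_{i,k}\in L_k$ and $w_{i,k}\in L_k'$. The vector $s_{i,k}$ is uniform in $\{\pm N^{-1/2}\}^N$. There are two choices for $w_{i,k}$.

- In the *sparse family*, it is an independent, uniformly random standard basis vector of $L_k'$.
- In the *dense family*, it is the copy of $s_{i,k}$ in $L_k'$.

Put $w_{i,0}=w_0$. Fix $u\in B$. For a random sign vector, the inner product with $u$ exceeds $\delta$ in absolute value with probability at most $\beta=2e^{-N\delta^2/2}$, by Hoeffding's inequality. For a random basis vector the probability is at most $1/(N\delta^2)$, by Markov's inequality. Our choice of $N$ ensures

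$$\max\{\beta,\ 1/(N\delta^2)\}\le\frac1{32K^3},\qquad 2K\beta\le\frac1{(64QK)^2}. \tag{3}$$

Let $e_i(u)=20\left(\frac45-\langle c_i,u\rangle\right)$, and define

$$\mathcal C_i=\Big\{u:\ \Big(\sum_{k=1}^K\big(\langle w_{i,k-1}-s_{i,k},u\rangle-2\delta\big)_+^2\Big)^{1/2}\le e_i(u)\Big\},\qquad \mathcal U=B\cap\bigcap_{i=1}^r\mathcal C_i. \tag{4}$$

The set $\mathcal U$ is closed and convex, contains $u^0=0$, and has diameter at most $2$.

**Lemma 3.** *In both families the following hold.*

*(a) A call to $\mathcal P_{\mathcal U}$ is a $(1,\frac1{16K^2})$-query.*

*(b) For each $i$, the set $\mathcal U$ contains*

$$u_i^*=\frac45c_i+\frac5{\sqrt K}\sum_{k=1}^{k_0}(w_{i,k-1}+s_{i,k}).$$

*Proof.* Call $\{u\in B:\langle c_i,u\rangle\ge0.72\}$ the $i$-th cap. The caps are disjoint, since $2(0.72)^2>1$. The vectors $w_{i,k-1}-s_{i,k}$, for $k\in[K]$, are orthogonal and have norm $\sqrt2$. So the left side of the inequality in (4) is at most $\sqrt2$ on $B$. Outside the $i$-th cap we have $e_i>1.6$, and the inequality is strict.

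(a) Let $i=i(y)$ be the index of the cap containing $\mathcal P_B(y)$, or $1$ if there is none. Put $z=\mathcal P_{B\cap\mathcal C_i}(y)$. If $z$ is outside the $i$-th cap, the constraint $\mathcal C_i$ is inactive and $z=\mathcal P_B(y)$. In either case $z$ lies in no other cap. Hence $z\in\mathcal U$ and $z=\mathcal P_{\mathcal U}(y)$. The answer therefore depends only on $\sigma_{i(y)}$.

Now fix $0\le j<K$. Let $\mathcal C_i'\supseteq\mathcal C_i$ be defined by keeping only the terms $k\le j+1$ in (4). The point $z'=\mathcal P_{B\cap\mathcal C_i'}(y)$ depends only on the first $j+1$ secrets.

The set $B\cap\mathcal C_i'$ is invariant under orthogonal maps of each block $L_k$ with $k\ge j+2$, and of each block $L_k'$ with $k\ge j+1$. In each such block, the component of $z'$ is therefore a multiple of the component of $y$. It also has norm at most one.

Normalize each nonzero component of $y$ in these blocks. Consider the event that one of the resulting fixed unit vectors has inner product greater than $\delta$, in absolute value, with the vector of chain $i$ in its block. By (3), this event is $(j,\frac1{16K^2})$-rare. Outside it, all omitted terms of (4) vanish at $z'$. Then $z'\in\mathcal C_i$, and so $z'=z$.

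(b) We have $\|u_i^*\|^2=0.64+50k_0/K<1$. Both sides of the inequality defining $\mathcal C_i$ vanish at $u_i^*$, and this point lies in no other cap. ∎

### 3.3 Solvers that are valid on the uncertainty set

**Theorem 4.** *Let $\kappa\ge C$, $Q\ge 1$ and $d\ge m+C\kappa^{14}\log 2Q$. Consider quantum algorithms that make at most $Q$ solver calls.*

*(a) With a feasibility solver valid on $\mathcal U$, they need at least $c\min\{m,G_1/G_2\}\kappa^2$ projections. This holds for all $G_1\ge G_\infty\ge G_2$.*

*(b) If $G_1$ and $G_\infty$ are unrestricted, they need at least $cm\kappa^2$ projections even with both a feasibility solver and a Lagrangian solver valid on $\mathcal U$.*

*Proof.* For (a), use the sparse family with $r=\min\{m,\lfloor G_1/G_2\rfloor\}$. For (b), use the dense family with $r=m$. We first work at accuracy $\alpha=K^{-1/2}$.

*The instance.* Define the affine functions

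$$A_{i,k}(u)=\langle w_{i,k},u\rangle-\alpha\quad(0\le k\le K),\qquad A_{i,*}(u)=4\alpha-10e_i(u).$$

A point $x$ lists the coefficients of $r$ affine functions $A_1,\dots,A_r$. Put $f_i(x,u)=A_i(u)$ for $i\le r$, and $f_i=0$ for $i>r$. The domain is

$$\mathcal D=\prod_{i=1}^r\operatorname{conv}\{A_{i,*},A_{i,0},\dots,A_{i,K}\}.$$

The average of $A_{i,0},\dots,A_{i,K}$ is at most $(K+1)^{-1/2}-\alpha\le0$ on $B$. Hence the instance is feasible.

*The solver.* The solver treats each $i\le r$ separately and ignores any weights. If $u_i\notin B$, it chooses $A_{i,*}$. Otherwise, call $k\in[K]$ *visible* if $|\langle s_{i,k},u_i\rangle|>\delta$. In the dense family, also call $k$ visible if $|\langle w_{i,k},u_i\rangle|>\delta$. Let $k$ be the largest visible index, or $0$ if there is none. The solver chooses the first of $A_{i,*},A_{i,0},\dots,A_{i,k}$ that has the smallest value at $u_i$.

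We check validity for $u_i\in\mathcal U$. If $k=K$, the choice is an exact minimizer and has value at most zero. Suppose $k<K$.

- If $e_i(u_i)\ge\alpha/2$, then $A_{i,*}(u_i)\le-\alpha$.
- If $e_i(u_i)<\alpha/2$, we use that $k+1$ is not visible. The corresponding term of (4) gives $\langle w_{i,k},u_i\rangle\le3\delta+\alpha/2$.

In both cases the chosen value is at most $3\delta-\alpha/2\le0$, since $\delta=\alpha/K$. So we have a feasibility solver. In the dense family, every omitted vertex has value at least $-\delta-\alpha$. The choice is then within $4\delta+\alpha/2\le\alpha$ of the minimum for each $i$, so we also have a Lagrangian solver.

If no index above $j$ is visible, the choice depends only on the first $j$ secrets. The choice is thus $(0,2K\beta)$-local. By computing and uncomputing the $r$ choices, we simulate a solver call with $2r$ such queries.

*What a solution reveals.* At $u_i^*$, the function $A_{i,*}$ and all $A_{i,k}$ with $k<k_0$ have value $4\alpha$. For each $i$, a $3\alpha$-solution must therefore give positive weight to some $A_{i,k}$ with $k\ge k_0$. The $L_k'$-component of the slope of $A_i$ is then a positive multiple of $w_{i,k}$.

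Let $E_i(x)$ be the event that this happens for some $k\ge k_0$. For fixed $x$, it is $(k_0-1,K/N)$-rare. Lemmas 2 and 3, together with (3), give

$$2q+r/8\ge rk_0/4,$$

where $q$ is the number of projections. Hence $q\ge rk_0/16$.

*Scaling.* All slopes have Euclidean norm at most $200$. In the sparse family they also have $\ell_1$-norm at most $200$. Take the largest $k_0$ with $400\sqrt K\le\kappa$. Dilate the noise space by $D/2$, and multiply the constraints by $\epsilon/\alpha$. The slope bound becomes $400\sqrt K\epsilon/D\le G_2$, so the instance has the required parameters. Finally, $k_0=\Omega(\kappa^2)$. ∎

### 3.4 Programs that are known except for the uncertainty set

The next bound holds whatever solver is available.

**Theorem 5.** *Let $\kappa\ge C$ and $d\ge m+C\kappa^7$. There are a fixed domain $\mathcal D$ and fixed bi-affine constraints for which every quantum algorithm needs at least $cm\kappa$ projections on some uncertainty set of diameter at most $D$. The constraints are $G_2$-Lipschitz in $u$, and satisfy $|f_i|\le3G_2D$ within distance $2D$ of $u^0$.*

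*Proof.* Use the dense family with $r=m$ and $Q=1$. A point $x$ consists of vectors $\xi_{i,k}\in\mathbb R^N$ with $\sum_k\|\xi_{i,k}\|^2\le1$ for each $i$. Writing $u_L$ for the component of $u$ in a block $L$, put

$$f_i(x,u)=\frac{\langle w_0,u\rangle}{\sqrt K}+\sum_{k=1}^K\langle\xi_{i,k},u_{L_k'}-u_{L_k}\rangle-e_i(u)-\frac3K .$$

Neither $\mathcal D$ nor $f_i$ depends on the secrets, so the algorithm can simulate a solver itself.

To see that the instance is feasible, let $\theta_k=(1-k/K)/\sqrt K$ and $\xi_{i,k}=\theta_ks_{i,k}$. The first two terms of $f_i$ then add up to

$$\sum_{k=1}^K\theta_{k-1}\langle w_{i,k-1}-s_{i,k},u\rangle+K^{-3/2}\sum_{k=1}^K\langle s_{i,k},u\rangle .$$

We have $\sum_k\theta_{k-1}^2\le1$ and $\sum_k\theta_{k-1}\le\sqrt K$. For $u\in\mathcal U$, Cauchy–Schwarz and (4) bound the display by $e_i(u)+2\delta\sqrt K+1/K=e_i(u)+3/K$. So $f_i\le0$ on $\mathcal U$.

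For arbitrary $x$, direct substitution gives

$$f_i(x,u_i^*)=\frac2K-\frac5{\sqrt K}\langle\xi_{i,k_0},s_{i,k_0}\rangle .$$

Take the accuracy $\alpha=1/(3K)$. A $3\alpha$-solution must have $\langle\xi_{i,k_0},s_{i,k_0}\rangle\ge1/(5\sqrt K)>\delta$ for all $i$. For fixed $x$, this event is $(k_0-1,\beta)$-rare. Lemmas 2 and 3 give $q\ge mk_0/8$.

The slopes have norm at most $21$, and $|f_i|\le101$ on $4B$. Take the largest $k_0$ with $126K\le\kappa$, and rescale as in Theorem 4. ∎

## 4 Feasibility solvers that are valid everywhere

The solver in Theorem 4 may answer incorrectly outside $\mathcal U$. For linear programs, a nominal solver would normally work for all noise vectors. We now show that this does not reduce the number of projections once there are logarithmically many constraints.

**Theorem 6.** *Let $\kappa\ge C$, $Q\ge1$, $m\ge C\log 2Q$ and $d\ge Cm^3\kappa^8$, with $G_1$ and $G_\infty$ unrestricted. A hybrid algorithm that makes at most $Q$ calls to a feasibility solver valid on $\mathbb R^d$ needs at least $cm\kappa^2$ projections. This holds for bi-affine constraints, with $\mathcal U$ the unit ball of a subspace.*

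*Proof.* Put

$$r=m-1,\qquad K=\lfloor(\kappa/400)^2\rfloor,\qquad\alpha=\frac1{100\sqrt K},\qquad\delta=\frac{\alpha}{40Kr}.$$

We construct a random instance with $G_2=D=2$ and accuracy $\alpha$. It can be rescaled as before. Suppose that the algorithm makes fewer than $(K-1)r/40$ projections. We show that it succeeds with probability at most $1/10$.

*Step 1: the instance.* Let $V$ be a uniformly random subspace of dimension $\lfloor d/2\rfloor$. Put $\mathcal U=V\cap B$ and $u^0=0$. Given $V$, draw the following independently:

- vectors $a_{t,i}\sim\mathcal N(0,I/d)$, for $t\in[K]$ and $i\in[r]$;
- uniform unit vectors $n_1,\dots,n_r\in V^\perp$;
- a uniform number $\pi\in[0,1]$.

Put

$$v_{t,i}=\mathcal P_Va_{t,i},\qquad W_{t,i}=\sum_{\tau<t}v_{\tau,i},\qquad u_i^*=\mathcal P_B\Big(K^{-1/2}\sum_{t}v_{t,i}\Big)\in\mathcal U .$$

Points have the form $x=(g_1,\dots,g_r,\omega,\omega')$, with $g_i\in\mathbb R^d$ and $\omega,\omega'\in\mathbb R$. The constraints are $f_i(x,u)=\langle g_i,u\rangle$ for $i\le r$, and $f_m(x,u)=\alpha(1-\omega)$. The domain $\mathcal D$ is the convex hull of the point $x^\star=(n_1,\dots,n_r,1,\pi)$ and the set

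$$\mathcal D_0=\Big\{(g,0,0):\ \|g_i\|\le2\text{ for all }i,\quad\sum_i\langle g_i,u_i^*\rangle\ge4r\alpha\Big\}.$$

The point $x^\star$ is robustly feasible, and no point of $\mathcal D_0$ is a $3\alpha$-solution. Every correct output therefore has $\omega>0$ and reveals $\pi=\omega'/\omega$.

*Step 2: the solver.* Rescale each nonzero $u_i$ to unit length, and let $J=\{i\le r:u_i\in V\}$. Let $t\in[K]$ be the largest index for which $|\langle a_{t,i},u_i\rangle|>\delta$ for some $i\in J$. Take $t=1$ if there is none.

If $|J|\ge r/2$ and $t<K$, we form a *proposal*. For $i\in J$, let $u_i'$ be the component of $u_i$ orthogonal to $W_{t,i}$, and put

$$\zeta_i=u_i'/\max\{\|u_i'\|,\alpha\}.$$

Call $i\in J$ *aligned* if $\langle a_{t,i},\zeta_i\rangle>1/2$.

- If fewer than $r/4$ indices are aligned, put $h_i=a_{t,i}-\zeta_i/2$ for the non-aligned $i\in J$.
- Otherwise we say that the call *passes stage $t$*, and put $h_i=a_{t+1,i}$ for all $i\in J$.

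All remaining $h_i$ are zero. The proposal is $(g,0,0)$, where $g_i=h_i-\langle h_i,u_i\rangle_+u_i$. By construction $\langle g_i,u_i\rangle\le0$.

The solver returns the proposal if it exists and lies in $\mathcal D_0$. Otherwise it returns $x^\star$ if $\langle n_i,u_i\rangle\le0$ for all $i$, and INFEASIBLE if not. Since $x^\star$ is the only point of $\mathcal D$ with $f_m\le0$, this solver is valid on all of $\mathbb R^d$.

*Step 3: an ideal run.* We compare the real run with a run that keeps a counter $H$, initially $1$, and stops if the algorithm exceeds its budgets. The ideal solver searches for $t$ only in $[H]$. It returns the proposal if there is one, and INFEASIBLE otherwise. The counter increases when a call passes stage $H$, and the run is aborted if the counter reaches $K$.

The ideal run never uses $\pi$ or the $n_i$. It does not use $a_{\tau,i}$ before the counter reaches $\tau$.

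Let $M\subseteq V$ be the span of the projection answers so far and of all $v_{\tau,i}$ with $\tau<H$. Then $\dim M\le2rK$. Let $M_H$ be the value of $M$ at the moment when the counter becomes $H$. With probability at least $9/10$, the ideal run has all of the following properties.

1. The Gram matrices of the families $(a_{t,i})$ and $(v_{t,i})$ are entrywise within $\delta$ of $I$ and $I/2$, respectively. Also $|\langle a_{\tau,i},W_{t,i}\rangle|\le\delta\|W_{t,i}\|$ for $\tau\ge t$.
2. At every solver call, $|\langle a_{\tau,i},u_i\rangle|\le\delta$ for all $\tau>H$ and $i\le r$.
3. For every value $H$ reached by the counter, $\|\mathcal P_{M_H}a_{H,i}\|\le\delta$ for all $i$.
4. Every call with $|J|<r/2$ has $\langle n_i,u_i\rangle>0$ for some $i$.
5. At every solver call, $u_i\in M$ for all $i\in J$.

Properties 1–3 consist of $O(r^2K^2+QrK)$ inequalities. By the independence just noted and Gaussian concentration, each fails with probability at most $2e^{-c\delta^2d}$. Here we use $\delta^2d\ge CrK$, which follows from the assumption on $d$. Since $m\ge C\log 2Q$, the union bound applies.

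For property 4, each $i\notin J$ has $\langle n_i,u_i\rangle>0$ independently with probability $1/2$. The total failure probability is at most $Q2^{-r/2}$.

Property 5 holds almost surely. To see this, fix the $a_{t,i}$ and the algorithm's randomness. The ideal run accesses $V$ only through membership tests and at most $2rK$ products $y\mapsto\mathcal P_Vy$. Let $M'$ be the span of the residuals $y-\mathcal P_Vy$ obtained so far. By rotation invariance, conditional on these products, $V$ is the sum of $M$ and a uniformly random proper subspace of $(M+M')^\perp$. A vector outside $M$ therefore lies in $V$ with probability zero. By induction, each membership test almost surely returns the already known answer to the question whether $u_i\in M$, and reveals nothing further.

From now on assume properties 1–5.

*Step 4: each stage costs $r/40$ projections.* Suppose that a call passes stage $H$, and that $\ell$ projections have been made since the counter became $H$. By property 5, each $\zeta_i$ lies in $M\cap B$. Hence $\|\mathcal P_Ma_{H,i}\|>1/2$ for at least $r/4$ indices.

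We have $\dim M-\dim M_H\le\ell$. The Gram matrix of $(a_{H,i})_{i\le r}$ has norm at most $1+r\delta\le2$. Together with property 3, this gives

$$\frac r{16}\le\sum_i\|\mathcal P_Ma_{H,i}\|^2\le r\delta^2+2\ell .$$

Thus $\ell\ge r/40$. By our assumption on the number of projections, the counter never reaches $K$.

*Step 5: the two runs coincide.* If $|J|<r/2$, both solvers answer INFEASIBLE, by property 4. Otherwise they select the same $t<K$, by property 2, and form the same proposal. It remains to show that this proposal lies in $\mathcal D_0$.

By property 1, $u_i^*=K^{-1/2}\sum_\tau v_{\tau,i}$, and for all $\tau$,

$$\sqrt K\langle a_{\tau,i},u_i^*\rangle\ge1/2-K\delta .$$

For $i\in J$ and $\tau>t$, the choice of $t$ gives $|\langle a_{\tau,i},u_i\rangle|\le\delta$. With property 1, this gives $|\langle a_{\tau,i},\zeta_i\rangle|\le2\delta/\alpha$. The vector $\zeta_i$ lies in $V$ and is orthogonal to $W_{t,i}$. A non-aligned index therefore satisfies

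$$\sqrt K\langle\zeta_i,u_i^*\rangle\le1/2+2K\delta/\alpha .$$

Writing $\lambda=\max\{\|u_i'\|,\alpha\}$, it also satisfies

$$\langle a_{t,i}-\zeta_i/2,\,u_i\rangle\le\delta+\frac\lambda2-\frac{\|u_i'\|^2}{2\lambda}\le\delta+\frac\alpha2\le\alpha .$$

In the passing case, $\langle a_{t+1,i},u_i\rangle\le\delta\le\alpha$ for $i\in J$. So in both cases, each index that is assigned a vector $h_i$ in Step 2 satisfies

$$\langle h_i,u_i^*\rangle\ge\frac{1/4-K\delta-K\delta/\alpha}{\sqrt K}\ge20\alpha,\qquad\langle h_i,u_i\rangle\le\alpha .$$

There are at least $r/4$ such indices, and each has $\langle g_i,u_i^*\rangle\ge19\alpha$. The other $g_i$ are zero, and $\|g_i\|\le\|h_i\|\le2$ for all $i$. The proposal lies in $\mathcal D_0$.

The real and ideal runs thus coincide with probability at least $9/10$. The ideal output is independent of $\pi$, so it is correct with probability zero. This proves the theorem. ∎

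**Remark 1.** The proof uses the tolerance in Definition 1. When a nominal problem has an $\epsilon$-solution but no exact solution, either answer is permitted.

## 5 An accelerated algorithm with a Lagrangian solver

Let $\mathcal B$ be the ball of radius $2D$ around $u^0$. In this section the $f_i$ are convex-concave on $\mathcal D\times\mathcal B$. On this set they satisfy $|f_i|\le F$ and $\|\nabla_uf_i\|\le G_2$.

Translate and rescale so that $u^0=0$, $\mathcal U\subseteq B$ and $\mathcal B=2B$. Divide the constraints by $F+3G_2D$, and put $\alpha=\epsilon/(F+3G_2D)$. Write $\hat u=(u,1)$.

A *majorant* of $x\in\mathcal D$ is a tuple $z=(z_1,\dots,z_m)$ of vectors in $\mathbb R^{d+1}$ such that

$$\|z_i\|\le1\qquad\text{and}\qquad f_i(x,u)\le\langle z_i,\hat u\rangle\quad\text{for all }u\in\mathcal B .$$

Our scaling ensures that tangent planes of the functions $f_i(x,\cdot)$ form a majorant. Let $Z$ be the set of all majorants of points of $\mathcal D$. It is convex, by convexity in $x$. The algorithm stores each majorant together with its point, and applies every convex combination to both.

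Suppose $y_i=\pi_i\hat u_i$, with $\pi_i>0$ and $u_i\in\mathcal B$. Call the Lagrangian solver with weights proportional to $\pi_i$, and take tangent planes at the $u_i$. This gives a majorant $\zeta=\operatorname{Lin}(y)$ with

$$\langle y,\zeta\rangle\le\langle y,z\rangle+\alpha\sum_i\pi_i\qquad\text{for all }z\in Z. \tag{5}$$

**Algorithm 1.** Set $\eta=1/200$, $\mu=20\eta^2$, $\nu=9\eta^2$ and $T=\lceil300(1+\ln m)/\alpha\rceil$. Obtain any $z^0\in Z$ by one solver call. Set $S^0=0$ and $\psi^0=0$, and let $p^0$ be uniform. For $t=1,\dots,T$:

1. For each $i$, let $v_i^t$ be the projection onto $\mathcal U$ of the first $d$ coordinates of $S_i^{t-1}+\eta z_i^{t-1}$.
2. Let $p^t$ be the probability vector with $p_i^t\propto\exp\big(\psi_i^{t-1}+\eta\langle z_i^{t-1},\hat v_i^t\rangle\big)$. Define
$$y_i^t(z)=\eta p_i^t\hat v_i^t+\mu\big(p_i^tz_i-p_i^{t-1}z_i^{t-1}\big).$$
3. Start from $z=z^{t-1}$. Compute $\zeta=\operatorname{Lin}(y^t(z))$ and $\gamma=\langle y^t(z),z-\zeta\rangle$. If $\gamma>\eta\alpha$, replace $z$ by $z+\frac\gamma{4\eta}(\zeta-z)$ and repeat. Otherwise set $z^t=z$, and let $x^t$ be its point.
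4. Put $\Delta_i^t=z_i^t-z_i^{t-1}$, $S^t=S^{t-1}+\eta z^t$, and
$$\psi_i^t=\psi_i^{t-1}+\eta\langle z_i^t,\hat v_i^t\rangle-\mu\langle z_i^{t-1},\Delta_i^t\rangle-\nu\|\Delta_i^t\|^2 .$$

Let $\Lambda=\ln m+2.3\eta\alpha T+3\mu$. If $\max_i\psi_i^T\le\Lambda$, output $\bar x=\frac1T\sum_tx^t$. Otherwise output INFEASIBLE.

**Theorem 7.** *Under the assumptions of this section, and given a Lagrangian solver valid on $\mathcal B$, Algorithm 1 returns a $3\epsilon$-solution or correctly reports infeasibility. With $\bar\kappa=(F+G_2D)/\epsilon$, it makes $O(m\bar\kappa\log 2m)$ projections and $O(\bar\kappa^2\log 2m)$ solver calls. Each solver call is followed by one value and one subgradient evaluation of each constraint.*

*Proof.* We first show that the weights change slowly. Put

$$b_i^t=\psi_i^t-\psi_i^{t-1}-\eta\langle z_i^{t-1},\hat v_i^t\rangle .$$

Since $\|\hat v_i^t\|\le\sqrt2$ and $\|\Delta_i^t\|\le2$,

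$$|b_i^t|\le(\sqrt2\eta+\mu+2\nu)\|\Delta_i^t\|\le2\eta\|\Delta_i^t\|. \tag{6}$$

The exponents defining $p^{t-1}$ and $p^t$ therefore differ by at most $6\eta$. Hence $p_i^{t-1}\le e^{12\eta}p_i^t\le2p_i^t$.

*The inner loop.* As $\mu=\eta/10$, the vector $y_i^t(z)/(\eta p_i^t)$ is within $0.3$ of $\hat v_i^t$. Thus $y_i^t(z)=\pi_i\hat u_i$, where

$$0.7\eta p_i^t\le\pi_i\le1.3\eta p_i^t,\qquad\|u_i\|\le1.3/0.7<2 .$$

So the solver calls are legal, and the error in (5) is at most $1.3\eta\alpha$. Also $\sum_i\|y_i^t(z)\|\le2\eta$, which gives $\gamma\le4\eta$. The iterates therefore stay in $Z$.

The map $y^t$ is the gradient of a convex quadratic $\Phi$ with quadratic part $\frac\mu2\sum_ip_i^t\|z_i\|^2$. A step reduces $\Phi$ by at least

$$\frac{\gamma^2}{4\eta}-2\mu\Big(\frac\gamma{4\eta}\Big)^2\ge\frac{\gamma^2}{8\eta}.$$

Put $h=\alpha+(\Phi(z)-\inf_Z\Phi)/\eta$. Whenever a step is taken, convexity and (5) give $h\le\gamma/\eta+2.3\alpha\le4\gamma/\eta$. The step thus reduces $h$ by at least $h^2/128$, and increases $1/h$ by at least $1/128$. Since $h\ge\alpha$, there are at most $128/\alpha$ steps. This proves the oracle counts. At termination,

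$$\langle y^t(z^t),z^t-z\rangle\le2.3\eta\alpha\qquad\text{for all }z\in Z. \tag{7}$$

*A returned point is a solution.* Let

$$\phi(S)=\max_{v\in\mathcal U}\Big(\langle S,\hat v\rangle-\frac12\|v\|^2\Big).$$

This function is convex, has a $1$-Lipschitz gradient, and satisfies $\phi(0)=0$. Its gradient at $S_i^{t-1}+\eta z_i^{t-1}$ is $\hat v_i^t$. Convexity and smoothness at this point give

$$\phi(S_i^t)-\phi(S_i^{t-1})\le\eta\langle z_i^t,\hat v_i^t\rangle+\frac{\eta^2}2\|\Delta_i^t\|^2 .$$

We also have $\mu/2-\nu=\eta^2$ and

$$-2\langle z_i^{t-1},\Delta_i^t\rangle=\|\Delta_i^t\|^2+\|z_i^{t-1}\|^2-\|z_i^t\|^2 .$$

Summing over $t$ yields $\phi(S_i^T)\le\psi_i^T+\mu/2$. If the algorithm returns $\bar x$, then for all $i$ and all $u\in\mathcal U$,

$$\eta Tf_i(\bar x,u)\le\langle S_i^T,\hat u\rangle\le\phi(S_i^T)+\frac12\le1+\ln m+2.3\eta\alpha T\le3\eta\alpha T .$$

In the original units, $\bar x$ is a $3\epsilon$-solution.

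*A feasible instance is not rejected.* Let $x^*$ satisfy (1), and let $v_i^*$ maximize $f_i(x^*,\cdot)$ over $\mathcal U$. This point is interior to $\mathcal B$. By the optimality condition, some subgradient $g_i$ at $v_i^*$ has $\langle g_i,v-v_i^*\rangle\le0$ for all $v\in\mathcal U$. The corresponding tangent planes form a majorant $z^*$ with $\langle z_i^*,\hat v\rangle\le0$ on $\mathcal U$.

In the sum $\sum_t\langle y^t(z^t),z^*\rangle$, the terms containing $\eta$ are nonpositive. The terms containing $\mu$ telescope to at most $2\mu$. By (7),

$$\sum_t\langle y^t(z^t),z^t\rangle\le2.3\eta\alpha T+2\mu. \tag{8}$$

Define

$$R_t=\sum_ip_i^t\|z_i^t\|^2\in[0,1],\qquad\Sigma_t=\sum_ip_i^t\|\Delta_i^t\|^2,\qquad X_t=\mu\sum_i|p_i^t-p_i^{t-1}|\,\|\Delta_i^t\| .$$

Expanding the definitions gives

$$\begin{aligned}\langle p^t,\psi^t-\psi^{t-1}\rangle&=\langle y^t(z^t),z^t\rangle-\mu(R_t-R_{t-1})+\mu\sum_i(p_i^{t-1}-p_i^t)\langle z_i^{t-1},\Delta_i^t\rangle-\nu\Sigma_t\\&\le\langle y^t(z^t),z^t\rangle-\mu(R_t-R_{t-1})+X_t-\nu\Sigma_t .\end{aligned} \tag{9}$$

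Let $\Psi_t=\ln\sum_ie^{\psi_i^t}$ and $q_i^t=e^{\psi_i^t-\Psi_t}$. Put $I_t=\mathrm{KL}(p^t\|q^{t-1})$ and $J_t=\mathrm{KL}(p^t\|q^t)$, so that $J_0=0$. Then

$$\Psi_t-\Psi_{t-1}=\langle p^t,\psi^t-\psi^{t-1}\rangle+J_t-I_t. \tag{10}$$

Since $q_i^t\propto p_i^te^{b_i^t}$, inequality (6) and the bound $e^b\le1+b+b^2$ for $|b|\le1$ give

$$J_t=\ln\sum_ip_i^te^{b_i^t}-\sum_ip_i^tb_i^t\le4\eta^2\Sigma_t .$$

Next, $p_i^{t-1}\le2p_i^t$ implies

$$|p_i^t-p_i^{t-1}|\le3\sqrt{p_i^t}\,\Big|\sqrt{p_i^t}-\sqrt{p_i^{t-1}}\Big| .$$

Apply Cauchy–Schwarz, the triangle inequality through $\sqrt{q^{t-1}}$, and the inequality $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$. We obtain

$$X_t\le3\mu\sqrt{\Sigma_t}\big(\sqrt{I_t}+\sqrt{J_{t-1}}\big)\le I_t+J_{t-1}+\tfrac92\mu^2\Sigma_t .$$

Now sum (10), and use (8) and (9):

$$\Psi_T\le\Lambda+\Big(8\eta^2+\tfrac92\mu^2-\nu\Big)\sum_t\Sigma_t\le\Lambda .$$

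Hence $\max_i\psi_i^T\le\Lambda$, and the algorithm returns $\bar x$. ∎

**Remark 2.** The instances of Theorem 5 satisfy the assumptions of this section with $F=3G_2D$. For this value of $F$, in high dimension, Algorithm 1 is within a factor $O(\log 2m)$ of the best quantum algorithm in its number of projections.

## 6 Applications and examples

Consider the robust linear constraints

$$(a_i+P_iu_i)^\top x\le b_i\qquad\text{for all }u_i\in\mathcal U,\ i\in[m].$$

Let $\mathcal D$ be a convex subset of the $\ell_1$ unit ball, and let $\mathcal U\subseteq B$ be any closed convex set containing zero. A Lagrangian solver is then a linear minimization over $\mathcal D$. For a portfolio problem on the simplex, it selects one asset.

**Corollary 8.** *Let $R=\max_i(\|a_i\|_\infty+|b_i|+\|P_i\|_2)$ and $\epsilon\le R$. The robust linear program above can be solved to accuracy $3\epsilon$ with $O(mR\log(2m)/\epsilon)$ projections and $O(R^2\log(2m)/\epsilon^2)$ linear minimizations over $\mathcal D$.*

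*Proof.* Apply Theorem 7 with $u^0=0$, $D=2$, $G_2=R$ and $F=4R$. ∎

The saving matters when projecting onto $\mathcal U$ is expensive. If $\mathcal U$ is the unit ball itself, a projection is only a normalization.

## 7 Discussion and conclusion

In high dimension, the projection complexity of the model of Ben-Tal et al. and Lim et al. is $\Theta(\min\{G_1G_2,mG_2^2\}D^2/\epsilon^2)$. Sharing the uncertainty set does not reduce it, and neither does querying in superposition. A Lagrangian solver that works outside the set reduces the dependence on $1/\epsilon$ from quadratic to linear.

Several questions remain. Theorem 6 is proved only for classical solver and projection calls, and for dense subgradients. A factor $\log 2m$ separates Theorems 5 and 7. We have not optimized the dimensions in the lower bounds. Finally, both of our algorithms read whole subgradients, so we have not shown that their projection counts can be combined with the subgradient savings of Lim et al.

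## References

- Ambainis, A. (2002). Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64.
- Ben-Tal, A., Hazan, E., Koren, T., Mannor, S. (2015). Oracle-based robust optimization via online learning. *Oper. Res.* 63.
- Besançon, M., Kurtz, J. (2024). A Frank-Wolfe algorithm for oracle-based robust optimization. arXiv:2411.19848.
- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Garber, D. (2026). Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.
- Garg, A., Kothari, R., Netrapalli, P., Sherif, S. (2021). No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*.
- Ho-Nguyen, N., Kılınç-Karzan, F. (2016). Online first-order framework for robust convex optimization. arXiv:1607.06513.
- Ho-Nguyen, N., Kılınç-Karzan, F. (2017). Exploiting problem structure in optimization under uncertainty via online convex optimization. arXiv:1709.02490.
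- Lan, G., Zhou, Y. (2016). Conditional gradient sliding for convex optimization. *SIAM J. Optim.* 26.
- Lim, D., Doriguello, J. F., Rebentrost, P. (2023). Hybrid quantum-classical algorithm for robust optimization via stochastic-gradient online learning. arXiv preprint.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Plotkin, S., Shmoys, D., Tardos, É. (1995). Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* 20.
- Postek, K., Shtern, S. (2021). First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669.
- Rakhlin, A., Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.
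- Simchowitz, M., El Alaoui, A., Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness* (2026). arXiv:2612.32206.
- Thekumparampil, K. K., Jain, P., Netrapalli, P., Oh, S. (2020). Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. arXiv:2010.01848.
- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhandry, M. (2019). How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
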